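# SHORT PROOFS FOR THE EXTRACTION OF BOOLEAN AND PROBABILISTIC RULES FROM NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Liu, Melkman and Akutsu showed that the output probability of a layered threshold network with independent inputs can be computed in pseudo-polynomial time when the first hidden layer has bounded width. Their proof runs a dynamic program, recovers the distribution of that layer by inclusion–exclusion, and then averages the output over this distribution. We prove the theorem with a single recursion whose last entry is the answer. The distribution of the hidden layer is never computed, and the hypothesis on the number of inputs is not needed. We also give a short proof of their theorem on extracting nested canalyzing functions.

***Keywords*** neural networks, threshold functions, rule extraction, dynamic programming

## 1 Introduction

The predictions of a neural network are easier to assess when they can be summarized by rules. Liu et al. (2020), building on Tsukimoto (2000), studied two kinds of rules for networks of threshold functions: Boolean formulas for individual neurons, and conditional probabilities for the output. We take as their main theorem the bound on the time needed to compute these probabilities in a multilayer network (their Theorem 18). We also treat their principal result on Boolean rules (their Theorem 11).

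The closest earlier methods for computing such probabilities are the following:

- Dynamic programming with inclusion–exclusion: Tabulate the probabilities that given sets of hidden neurons all fire, and derive from them the probability of each firing pattern (Liu et al., 2020, with a recursion in the style of Melkman et al., 2018).
- Branching programs: Convert a threshold function into a layered graph of partial sums, and compute acceptance probabilities on this graph or on a product of such graphs (Gopalan et al., 2010). Shi et al. (2020) use such graphs to compile neural networks.
- Tensor trains: Translate a network with weights $\pm1$ into a chain of tensors. Marzouk et al. (2025) compute SHAP values of networks of bounded width in this way.

Each of these builds an intermediate description of the network and then reads the answer from it. We instead treat the desired probability as a function of the thresholds of the first hidden layer. Conditioning on one input only shifts these thresholds, so this function satisfies a two-term recursion. The remaining layers enter only through its initial values.

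The recursion is not new. It is the knapsack recursion (Bellman, 1957) in the vector form that Liu et al. use for their first stage, and it can be read as the computation of Gopalan et al. (2010, Claim 2.3) on a product program that is never built. The simplification lies in the choice of the quantity to tabulate, which makes that first stage the entire proof.

For Boolean rules we use the familiar principle that restrictions of nested canalyzing functions are nested canalyzing. It underlies the greedy treatment of decision lists (Rivest, 1987; see also Eiter et al., 2002) and the forbidden-restriction results of Lozin et al. (2018). None of our proofs relies on a cited result.

## 2 Preliminaries

### 2.1 Neural Networks

Let $H(u)=1$ for $u\ge0$ and $H(u)=0$ for $u<0$, and let $u^+=\max\{u,0\}$. Both operations act on vectors coordinatewise. A *literal* is a Boolean variable $x$ or its complement $\bar x=1-x$.

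**Definition 1.** *A threshold function is a function $H(w_1x_1+\cdots+w_nx_n-\theta)$ on $\{0,1\}^n$, where the $w_j$ and $\theta$ are integers. It is canonical if $w_1\ge\cdots\ge w_n>0$.*

**Definition 2.** *A network with $L$ layers has $n_i$ nodes in layer $i$. Layer 1 holds the inputs, each later node computes a threshold function of the preceding layer, and layer $L$ holds only the output $z$.*

### 2.2 Nested Canalyzing Functions

**Definition 3.** *A nested formula is $0$, $1$, $\ell\vee\varphi$ or $\ell\wedge\varphi$, where $\ell$ is a literal and $\varphi$ is a nested formula. A function is nested canalyzing if some nested formula represents it.*

We write $\ell$ for $\ell\vee0$. It does not matter below whether variables may repeat, because the formulas we extract use each variable at most once.

A *restriction* of a function is obtained by fixing some of its variables. Fixing a literal in a nested formula either deletes it, or replaces it and everything after it by a constant. Hence every restriction of a nested canalyzing function is nested canalyzing.

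## 3 Extraction of Boolean Functions

Here is the algorithm of Liu et al. The call $ExtractNC(i,\theta)$ handles the function $H(w_ix_i+\cdots+w_nx_n-\theta)$, and any expression containing NONE equals NONE.

**Algorithm 1** $ExtractNC(i,\theta)$

1. **if** $\theta\le0$ **return** $1$; **if** $\sum_{j\ge i}w_j<\theta$ **return** $0$;
2. **if** $i=n$ **return** $x_n$;
3. **if** $w_i\ge\theta$ **return** $x_i\vee ExtractNC(i+1,\theta)$;
4. **if** $\sum_{j>i}w_j<\theta$ **return** $x_i\wedge ExtractNC(i+1,\theta-w_i)$;
5. **return** NONE.

**Theorem 4** (Theorem 11 of Liu et al., 2020)**.** *Let $t=H(w_1x_1+\cdots+w_nx_n-\theta)$ be canonical. In polynomial time, $ExtractNC(1,\theta)$ returns a nested formula for $t$ if one exists, and NONE otherwise.*

*Proof.* There are at most $n$ calls, each with $O(n)$ additions and comparisons. Let $u$ be the function handled by a call. Lines 1 and 2 return $u$ itself. In line 3, $x_i=1$ forces $u=1$, and the next call handles $u|_{x_i=0}$. In line 4, $x_i=0$ forces $u=0$, and the next call handles $u|_{x_i=1}$. So any formula returned is correct, and each $u$ is a restriction of $t$.

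Suppose a call reaches line 5, so that $w_i<\theta\le\sum_{j>i}w_j$. As $w_i$ is the largest remaining weight, $u=0$ whenever at most one variable is 1, and $u=1$ whenever at most one variable is 0. Thus fixing one variable never makes $u$ constant: setting all the others to 0 gives 0, and setting them to 1 gives 1. But a nested formula is either constant or can be made constant by fixing its first literal. So $u$ is not nested canalyzing, and hence neither is $t$. □

The second paragraph replaces three steps of the original proof: excluding a negated leading literal, treating the two connectives separately, and moving the heaviest variable to the front.

## 4 Extraction of Probabilistic Rules

### 4.1 Problem Definition

Consider a network with $L\ge3$ layers, and put $n=n_1$ and $m=n_2$. The inputs are independent, with $Pr(x_j=1)=p_j$, and the task is to compute $Pr(z=1)$. This includes probabilities conditioned on input values, since conditioning on $x_j=a$ amounts to setting $p_j=a$. Time is measured on the real RAM, as in Liu et al. (2020).

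We use their notation for the first hidden layer:

$$y_k=H(w_{k,1}\ell_{k,1}+\cdots+w_{k,n}\ell_{k,n}-\Gamma_k),\qquad k=1,\ldots,m,$$

where $w_{k,j}\ge0$ and $\ell_{k,j}\in\{x_j,\bar x_j\}$. The identity $-wx=w\bar x-w$ brings every neuron into this form. We assume $\Gamma_k\ge1$, since otherwise $y_k$ is constant and can be absorbed into the next layer.

Let $\mathbf v_j(a)$ be the value of the vector $(w_{1,j}\ell_{1,j},\ldots,w_{m,j}\ell_{m,j})$ at $x_j=a$. Let $g:\{0,1\}^m\to\{0,1\}$ be the function computed by the later layers, so that $z=g(\mathbf y)$. Finally, put

$$\boldsymbol\Gamma=(\Gamma_1,\ldots,\Gamma_m),\qquad B=\prod_{k=1}^m\{0,\ldots,\Gamma_k\},\qquad D=\sum_{i=2}^{L-1}n_in_{i+1}.$$

### 4.2 Probabilistic Rule Extraction: Any Number of Hidden Layers

**Algorithm 2** Output probability of a network

1. Tabulate $g$, and set $V_0(\mathbf s)=g(H(-\mathbf s))$ for all $\mathbf s\in B$.
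2. For $i=1,\ldots,n$ and all $\mathbf s\in B$, set
$$V_i(\mathbf s)=p_i\,V_{i-1}\big((\mathbf s-\mathbf v_i(1))^+\big)+(1-p_i)\,V_{i-1}\big((\mathbf s-\mathbf v_i(0))^+\big).\tag{1}$$
3. Return $V_n(\boldsymbol\Gamma)$.

**Theorem 5.** *Algorithm 2 computes $Pr(z=1)$ in time $O(n|B|+2^mD)$, with an absolute implied constant.*

*Proof.* For $0\le i\le n$ and $\mathbf s\in\mathbb Z^m$, define

$$V_i(\mathbf s)=\mathbb E\Big[g\big(H(\mathbf v_1(x_1)+\cdots+\mathbf v_i(x_i)-\mathbf s)\big)\Big].$$

This is the output probability when only the first $i$ inputs are connected and the thresholds are $\mathbf s$. In particular, $V_0(\mathbf s)=g(H(-\mathbf s))$ and $V_n(\boldsymbol\Gamma)=Pr(z=1)$.

By independence, conditioning on $x_i=a$ turns the expectation into $V_{i-1}(\mathbf s-\mathbf v_i(a))$. A negative threshold may be replaced by 0, because a nonnegative sum meets both. This proves (1). For $\mathbf s\in B$ both arguments on its right side lie in $B$, so the algorithm computes exactly these values.

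Tabulating $g$ takes $2^m$ evaluations of the later layers, each of cost $O(D)$. Each of the $(n+1)|B|$ table entries then takes $O(1)$ lookups and arithmetic operations. □

**Remark 6.** The last sentence counts a lookup as one step, although an index has $m$ coordinates. This is justified even when $m$ grows. Store $V_i(\mathbf s)$ at offset $\sum_k c_ks_k$, with precomputed $c_k=\prod_{h<k}(\Gamma_h+1)$, and store $g(\mathbf y)$ at offset $\sum_k2^{k-1}y_k$. For fixed $i$, each offset needed is a sum whose $k$th term is computable from $s_k$ in constant time. Traverse $B$ by $m$ nested loops, and let the $k$th loop add the $k$th terms to the partial sums. The loops make $\sum_{k=1}^m\prod_{h\le k}(\Gamma_h+1)<2|B|$ iterations in total, since every factor is at least 2.

As an example, let $y_1=H(x_1+x_2+x_3-2)$, $y_2=H(\bar x_1+x_2-1)$ and $z=\bar y_1\wedge y_2$, with all $p_j=1/2$. Table 1 gives $Pr(z=1)=V_3(2,1)=3/8$. Indeed, the accepted inputs are $000$, $001$ and $010$.

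| $\mathbf s$ | (0,0) | (1,0) | (2,0) | (0,1) | (1,1) | (2,1) |
|---|---|---|---|---|---|---|
| $V_0$ | 0 | 1 | 1 | 0 | 0 | 0 |
| $V_1$ | 0 | 1/2 | 1 | 0 | 1/2 | 1/2 |
| $V_2$ | 0 | 1/4 | 3/4 | 0 | 1/4 | 1/2 |
| $V_3$ | 0 | 1/8 | 1/2 | 0 | 1/8 | **3/8** |

Table 1: A complete run of Algorithm 2.

If each $p_j$ has at most $b$ binary digits after the point, then $V_i(\mathbf s)$ is a multiple of $2^{-bi}$ in $[0,1]$. Exact arithmetic therefore adds only a polynomial factor in bit complexity. Taking $m=1$ and $g(y)=y$ gives the result of Liu et al. for a single neuron (their Theorem 17).

### 4.3 Comparison with the Published Bound

Theorem 18 of Liu et al. assumes $L\ge4$ and $n\ge\max\{m\log_23,\ \sum_k\log_2\Gamma_k\}$, and states the running time

$$O\Big(n\prod_{k=1}^m\Gamma_k+3^m+2^mD\Big).\tag{2}$$

The first term stands for the size of their table, which is indexed by $1\le i\le n$ and $0\le s_k\le\Gamma_k$ and so has exactly $n|B|$ entries. The term $3^m$ pays for inclusion–exclusion. Theorem 5 thus gives the bound that their argument establishes, for every $m$, without the term $3^m$ and without the hypothesis on $n$.

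Moreover,

$$|B|=\prod_k\Gamma_k\cdot\prod_k\Big(1+\frac1{\Gamma_k}\Big)\le\min\Big\{2^m,\ e^{\sum_k1/\Gamma_k}\Big\}\prod_k\Gamma_k .$$

Hence Theorem 5 gives (2) exactly as printed for every fixed $m$, which is the setting of their pseudo-polynomial claim. It also does so for growing $m$ whenever $\sum_k1/\Gamma_k$ is bounded, for instance when all $\Gamma_k\ge m$.

One might instead read (2) literally, with a single constant for all widths and thresholds. On that reading it is false, so the distinction between $\Gamma_k$ and $\Gamma_k+1$ cannot simply be dropped.

**Proposition 7.** *Suppose the weights are given one per memory word. No deterministic algorithm attains (2) with an absolute constant on all networks satisfying the hypotheses above.*

*Proof.* Take $n=3^m$, all $p_j=1/2$, and $y_k=H(x_1+\cdots+x_n-1)$ for every $k$. Let layer 3 be a single neuron computing $y_1\wedge\cdots\wedge y_m$, and let $z$ copy it. The hypotheses hold, and (2) is $O(3^m)$.

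Here $Pr(z=1)=1-2^{-n}$. Changing any one weight $w_{k,j}$ to 0 preserves the hypotheses and changes the answer to $1-2^{1-n}$. A correct algorithm must therefore read all $m3^m$ of these weights. □

## 5 Conclusions

Both theorems follow from the fact that fixing an input only shifts thresholds. For Boolean rules, the algorithm fails exactly when it meets a restriction that no single variable can decide. For probabilistic rules, the output probability itself satisfies the knapsack recursion, so no further stage is required.

The proof of Theorem 5 uses the later layers only to tabulate $g$. It therefore also computes the expectation of any real-valued function of the first hidden layer, in time $O(n|B|)$ once the table of that function is given.

## References

R. Bellman. *Dynamic Programming*. Princeton University Press, 1957.

T. Eiter, T. Ibaraki, and K. Makino. Decision lists and related Boolean functions. *Theoretical Computer Science*, 270:493–524, 2002.

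P. Gopalan, A. Klivans, and R. Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. *arXiv preprint arXiv:1008.3187*, 2010.

P. Liu, A. A. Melkman, and T. Akutsu. Extracting Boolean and probabilistic rules from trained neural networks. *Neural Networks*, 126:300–311, 2020. Theorem numbers refer to the manuscript dated December 3, 2020.

V. Lozin, I. Razgon, V. Zamaraev, E. Zamaraeva, and N. Yu. Zolotykh. Linear read-once and related Boolean functions. *arXiv preprint arXiv:1805.10159*, 2018.

R. Marzouk, S. Bassan, and G. Katz. SHAP meets tensor networks: Provably tractable explanations with parallelism. *arXiv preprint arXiv:2510.21599*, 2025.

A. A. Melkman, X. Cheng, W.-K. Ching, and T. Akutsu. Identifying a probabilistic Boolean threshold network from samples. *IEEE Transactions on Neural Networks and Learning Systems*, 29(4):869–881, 2018.

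R. L. Rivest. Learning decision lists. *Machine Learning*, 2(3):229–246, 1987.

W. Shi, A. Shih, A. Darwiche, and A. Choi. On tractable representations of binary neural networks. *arXiv preprint arXiv:2004.02082*, 2020.

H. Tsukimoto. Extracting rules from trained neural networks. *IEEE Transactions on Neural Networks*, 11(2):377–389, 2000.
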